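# A counting criterion for the photon number in single-axis crypto-tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many photons per tomograph are needed to specify a generic diffraction signal uniquely in Elser's single-axis model, when data are unlimited and tomographs with more photons are discarded. For $N$ pixels and angular bandwidth $M$, let $k_0$ be the least $k\ge3$ with $\binom{N+k}{k}\ge(2M+1)N-1$. The minimum is $k_0$ or $k_0+1$, provided $N\ge48$ and $k_0\le N/2-1$. When the cutoff is a fixed number $\mu$ of photons per pixel, the minimum grows as $\log M$ with coefficient $\mu/[(1+\mu)\log(1+\mu)-\mu\log\mu]$, where the mutual information criterion has $4.5$. A constant factor below this threshold, even approximate assembly of a signal from the Gaussian ensemble takes $\exp(M^{\Omega(1)})$ exposures.

---

A tomograph with only a few photons cannot be placed within the signal it came from. An unlimited supply of such tomographs still fixes a finite list of numbers exactly: the frequencies of the possible photon patterns. The signal cannot be unique if this list is shorter than the list of unknowns. We ask whether anything else stands in the way.

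The question arises in single molecule imaging with x-ray free electron lasers [1], where every exposure has an unknown orientation. Elser [2] named the problem *crypto-tomography* and reduced it to a model with one rotation angle. For generic signals in that model, with at least three photons and enough pixels, we prove that the count gives the limit to within one photon. The precise statement is (11) below. It concerns uniqueness and does not supply an efficient algorithm.

In the model, a signal $W=(w_1,\dots,w_N)$ consists of the fluxes

$$
w_j(\theta)=\Bigl|\sum_{m=-M/2}^{M/2}\Psi_{mj}\,e^{im\theta}\Bigr|^2 \tag{1}
$$

at $N$ pixels, with ensemble mean $\mu$. Throughout, $M\ge2$ is even and $N\ge2$. A tomograph $K=(K_1,\dots,K_N)$ is a list of independent Poisson counts with means $w_j(\theta)$, at a uniformly random angle that is not recorded. We count all exposures but keep only the tomographs with at most $k$ photons. Unlimited repetition then yields the *$k$-photon data*

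$$
p(K|W)=\int e^{-t}\prod_{j=1}^N\frac{w_j^{K_j}}{K_j!},\qquad \sum_jK_j\le k, \tag{2}
$$

where $t=\sum_jw_j$ and all integrals are averages over $\theta$. Signals related by $\theta\to\theta_0\pm\theta$ have the same data and are called *equivalent*.

Let $V$ be the space of real trigonometric polynomials of degree at most $M$, and let $d=2M+1$ be its dimension. By the Fejér–Riesz theorem, the functions (1) are exactly the nonnegative elements of $V$. "Almost every signal" will refer to Lebesgue measure on $V^N$. The polynomial map $\Psi\mapsto W$ has an image with interior, so it has full rank almost everywhere. Statements about almost every signal therefore hold with probability one whenever $\Psi$ has a density, whatever the value of $\mu$.

Huldt *et al.* [3] found that sorting tomographs by cross-correlation needs $N\mu\gg\sqrt N$. Elser [2], comparing two forms of mutual information, proposed the much weaker requirement

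$$
N\mu>4.5\,\log\Bigl(M\sqrt{2\pi N\mu/6e}\Bigr). \tag{3}
$$

Loh and Elser [4] later read this criterion as a crossover between easy and hard reconstructions. Indeed, the triple correlations introduced by Kam [5] have been used to reconstruct molecules from simulated images with three photons each [6]. For the question of whether the information is present at all, Elser [7] compared the number of correlations with the number of unknowns. Such a count can only rule uniqueness out, since the constraints may be dependent or have several isolated solutions. Bandeira *et al.* [8] give a Jacobian test for finitely many solutions and verify it by computer in instances of related models. Our signal is a curve in $\mathbb R^N$, and the recovery of curves from moments has been studied for piecewise linear curves at third order [9] and by moment matrices [10]. We know of no earlier proof of uniqueness near the counting bound in the model (1).

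Our criterion has two parts.

**(I)** *If $k\le2$, or if*

$$
\binom{N+k}{k}<(2M+1)N-1, \tag{4}
$$

*then almost every signal shares its $k$-photon data with a continuum of inequivalent signals.*

**(II)** *If $k\ge3$, $N\ge9$ and*

$$
\binom{N+k-1}{k}\ge 2MN+6(k-1)^2N^2, \tag{5}
$$

*then almost every signal is determined by its $k$-photon data, up to equivalence, among all signals.*

Both statements also hold for photon correlations of order at most $k$. These amount to (2) without the factor $e^{-t}$, and the proofs are the same.

Part (I) is immediate. The data depend analytically on $W$, so almost every signal is strictly positive and has a neighborhood on which the Jacobian has constant rank. Under (4) this rank is at most $Nd-2$. The nearby signals with the same data then form a manifold of dimension at least two, while an equivalence class has dimension at most one. If $k\le2$, apply to every $w_j$ a linear map of $V$ that is close to the identity, fixes $1$ and $t$, and preserves the inner product $\int e^{-t}fg$. The data are unchanged, and for almost every signal $w_N$ moves over an open piece of a sphere of dimension $d-3\ge2$.

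The proof of (II) sets one pixel aside. We show that the remaining variables admit only isolated solutions, by degenerating the signal to a chain of straight lines. The last pixel then eliminates the false solutions. We write

$$
n=N-1,\qquad C=\binom{n+k}{k},\qquad a=n(k-1)-1,
$$

so that $C$ is the left side of (5). We use repeatedly that the generic rank of a matrix is at least its rank at any special value of the parameters, or in any limit taken after rescaling rows and columns.

We begin with the chain of lines. Let $U=\mathbb C^{n+1}$, and let $S^kU$ be the $C$-dimensional space of homogeneous polynomials of degree $k$ in the vectors of $U$. For independent $p,q\in U$ define

$$
L(p,q)=\operatorname{span}\{u\,p^iq^{k-1-i}:\ u\in U,\ 0\le i\le k-1\}.
$$

In a basis containing $p$ and $q$, this space is spanned by the monomials with at most one factor other than $p$ and $q$. Its dimension is $nk+1=a+n+2$.

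**(A)** *Let $n,k\ge3$, $r\ge1$ and $C>a\,[r+6n(k-1)]$. Then for generic $p_0,\dots,p_r\in U$,*

$$
\dim\sum_{i=1}^rL(p_{i-1},p_i)=ra+n+2. \tag{6}
$$

This is an analogue, for a chain of double lines, of the Alexander–Hirschowitz theorem on double points [11]. For independently chosen subspaces, bounds of this type follow from the stationarity lemma of Blomenhofer and Casarotti [12], which extends arguments of Ådlandsvik and Nenashev. We borrow their use of invariance. Their exchange of one subspace for another is not available here, because neighboring lines share a point. In its place we use a lexicographic basis, as in algebraic shifting and the theory of cone-closed bases [13].

The first two spaces in (6) both contain

$$
O=Up_1^{k-1}+\mathbb C\,p_0p_1^{k-2}p_2,\qquad \dim O=n+2,
$$

so each line after the first adds at most $a$ dimensions. Choose a basis containing $p_0,\dots,p_3$. The monomials common to the first two spaces are exactly those of $O$. The first and third spaces have none in common, since $2(k-1)>k$. This proves (6) for $r\le3$.

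Suppose (6) fails, and decrease $r$ to the first value at which it does. Then $r\ge4$, and there is a relation

$$
\tau_1+\dots+\tau_r=0,\qquad \tau_i\in L(p_{i-1},p_i),\quad \tau_1\notin O.
$$

Some monomial of $\tau_1$ lies outside $O$, so it occurs in neither $\tau_2$ nor $\tau_3$. It cannot be divisible by both $p_2$ and $p_3$. Hence there is $c\in\{2,3\}$ such that $\tau_1+\dots+\tau_c$ is not divisible by $p_c$.

Change coordinates so that $p_c=p$ is a fixed standard basis vector, and cut the chain at $p$. Put $\mathbf x=(p_0,\dots,p_{c-1})$ and $\mathbf y=(p_{c+1},\dots,p_r)$. Let $H(\mathbf x)$ be the sum of the first $c$ spaces and $R(\mathbf y)$ the sum of the rest. On the Zariski open set $\Omega$ where $H$, $R$ and $H+R$ have maximal dimension, the intersections

$$
X(\mathbf x,\mathbf y)=H(\mathbf x)\cap R(\mathbf y)
$$

form an algebraic vector bundle.

These intersections together span $S^kU$. Indeed, their span is invariant under all invertible maps fixing $p$, and contains the element $\tau_1+\dots+\tau_c$, which is not divisible by $p$. Scaling a complement $U'$ of $\mathbb Cp$ isolates a nonzero element of $S^kU'$. Since $S^kU'$ is irreducible under $GL(U')$, the span contains $u^k$ for some $u\notin\mathbb Cp$. By invariance it contains all such powers, and these span $S^kU$.

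We obtain a contradiction by fitting all the intersections into a smaller space. For each position $i=c+1,\dots,r$, take vectors $y_{i,0},y_{i,1},\dots$ whose coordinates, together with those of $\mathbf x$, are algebraically independent over $\mathbb Q$. A multi-index $\nu=(\nu_i)$ of nonnegative integers selects a chain $\mathbf y_\nu=(y_{i,\nu_i})$ and a space $X_\nu=X(\mathbf x,\mathbf y_\nu)$. Order the indices lexicographically, and call $\nu$ *new* if $X_\nu$ is not contained in the sum of the earlier spaces. The order is a well-ordering, so the spaces with new indices span all the others. Since $\dim X_0\ge n+2$ and $\dim H\le3a+n+2$, at most $3a$ nonzero indices are new.

Decreasing an entry of a new index gives a new index. To see this, suppose $X_\nu$ lies in a finite sum of earlier spaces. At position $i$, replace $y_{i,m}$ by $y_{i,m+1}$ for every $m\ge\nu_i$. This substitution preserves the order of the indices. It is also an embedding of the field generated by the coordinates, so it preserves the inclusion. Hence the index obtained by increasing $\nu_i$ by one is not new either.

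Let $B$ be the sum of the spaces $R(\mathbf y_\nu)$ over the new indices. It contains every $X_\nu$. Each line of a chain $\mathbf y_\nu$ depends on at most two adjacent entries of $\nu$, and setting the other entries to zero keeps the index new. Thus $B$ is obtained from $R(\mathbf y_0)$ by adding at most two lines for each new index with one nonzero entry, and then one line for each new index with two adjacent nonzero entries. This makes at most $6a$ lines. Each has an endpoint $q$ for which $Uq^{k-1}$ is already present, so each adds at most $n(k-1)$ dimensions. Therefore

$$
\dim B\le(r-2)a+n+2+6an(k-1)\le a\,[r+6n(k-1)]<C.
$$

Choose a nonzero linear functional that vanishes on $B$, with coefficients rational in the finitely many $y_{i,m}$ used to build $B$. It vanishes on $X_\nu$ for an index $\nu$ that uses none of these vectors. The point $(\mathbf x,\mathbf y_\nu)$ is generic over the coefficients of the functional, so the functional vanishes on $X$ throughout $\Omega$. It therefore vanishes on $S^kU$. This contradiction proves (A).

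We return to the signal and assume the hypotheses of (II). Make the linear change of variables

$$
\mathbf u=(t,w_2,\dots,w_{N-1})\in V^n,\qquad v=w_N.
$$

Knowing (2) is the same as knowing $\int e^{-u_1}P(\mathbf u,v)$ for every polynomial $P$ of degree at most $k$. Let $\Phi(\mathbf u)\in\mathbb R^C$ list these integrals for the monomials in $\mathbf u$ alone. Positivity will not be needed, so $\mathbf u$ ranges over all of $V^n$.

**(B)** *Under the hypotheses of (II), the generic rank of the Jacobian of $\Phi$ is $nd-1$.*

Rotation invariance shows that the rank is no larger. For the lower bound, replace $\mathbf u$ by $\epsilon\mathbf u$, rescale the rows, and let $\epsilon\to0$. This removes the factor $e^{-u_1}$. The resulting map is polynomial, so its rank may be tested at complex $\mathbf u$. With $z=e^{i\theta}$, its transposed Jacobian sends a polynomial $P$ of degree at most $k$ in $n$ variables to the coefficients of $z^{-M},\dots,z^M$ in $\nabla P(\mathbf u)$.

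Take vector polynomials $\mathbf g^\pm$ of degree at most $M$, with a common value $\mathbf g_0$ at zero, and set

$$
\mathbf u=\mathbf g^+(\epsilon z)+\mathbf g^-(\epsilon/z)-\mathbf g_0.
$$

For $0\le m\le M$, the coefficient of $z^{\pm m}$ in $\nabla P(\mathbf u)$, divided by $\epsilon^m$, tends to the coefficient of $z^m$ in $\nabla P(\mathbf g^\pm(z))$. Constants account for one dimension of the kernel. It is therefore enough to choose $\mathbf g^\pm$ so that the solutions of

$$
P(\mathbf g_0)=0,\qquad \nabla P(\mathbf g^\pm(z))=O(z^{M+1}) \tag{7}
$$

form a space of dimension at most $C-nd$.

Define

$$
\beta=k-1-\frac2{n-2},\qquad s=\Bigl\lceil\frac{M+2}{\beta}\Bigr\rceil,\qquad b=(k-1)s-M.
$$

Then $b\ge2+2s/(n-2)$. Since $n\ge8$ and $k\ge3$, we have $N\beta\ge N(k-1)-3\ge a$. Hence

$$
\begin{aligned}
a\,[2s+6n(k-1)]&\le2N(M+2)+2n(k-1)+6n^2(k-1)^2\\
&<2MN+6N^2(k-1)^2\le C,
\end{aligned}
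$$

and (A) applies to a chain of $2s$ lines.

Let $\gamma^\pm(z)$ be generic polynomial curves of degree $s$ in $U$ with $\gamma^+(0)=\gamma^-(0)$. For $\mathbf g^\pm$ we take the Taylor polynomial of degree $M$ of $(\gamma^\pm_1,\dots,\gamma^\pm_n)/\gamma^\pm_0$. If $P$ satisfies (7), then $P(\mathbf g^\pm)=O(z^{M+1})$ as well. Its homogenization $F$, of degree $k$ in $n+1$ variables, therefore satisfies

$$
\nabla F(\gamma^\pm(z))=O(z^{M+1}). \tag{8}
$$

We bound the dimension of the solutions of (8) by bounding the kernel and the image of the map $F\mapsto(\nabla F(\gamma^+),\nabla F(\gamma^-))$ on them.

For the kernel, regard $F$ as the linear functional on $S^kU$ with $\langle F,u^k\rangle=F(u)$. Then $\nabla F(\gamma)$ vanishes identically exactly when $F$ annihilates $U$ times every coefficient of $\gamma(z)^{k-1}$. Specialize to

$$
\gamma^\pm(z)=\sum_{i=0}^s\epsilon^{i^2}p_{\pm i}\,z^i .
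$$

Let $0\le i<s$ and $0\le m\le k-1$. By strict convexity of the square, the coefficient of $z^{(k-1)i+m}$ in $(\gamma^\pm)^{k-1}$ is, to lowest order in $\epsilon$, a nonzero multiple of $p_{\pm i}^{\,k-1-m}p_{\pm(i+1)}^{\,m}$. In the limit, the conditions on $F$ thus span the space (6) for the chain $p_{-s},\dots,p_s$. For generic $\gamma^\pm$, the kernel has dimension at most $C-(2sa+n+2)$.

For the image, fix one sign and write $\nabla F(\gamma)=z^{M+1}G$, where $G$ is a vector polynomial of degree less than $b$. The polynomial $f=F(\gamma)$ obeys

$$
kf=z^{M+1}\gamma\cdot G,\qquad f'=z^{M+1}\gamma'\cdot G.
$$

So $f$ is determined linearly by $G$, is divisible by $z^{M+2}$, and has degree at most $ks$. It ranges over at most $ks-M-1=s+b-1$ dimensions. When $f=0$, the $(n+1)b$ coefficients of $G$ satisfy

$$
\gamma\cdot G=0,\qquad z\gamma'\cdot G=0. \tag{9}
$$

The generic rank of (9) is at least $2(s+b-1)$. To check this, let $E$ consist of $s-1$, $s$, and the integers in $[0,s-2]$ congruent to $0$ or $1$ modulo $b$. Since $(s-1)/b<(n-2)/2$, we have $|E|\le2\lceil(s-1)/b\rceil+2\le n+1$. We may therefore specialize $\gamma$ to have components $z^m$ for $m\in E$, and zero otherwise. The two equations at order $z^l$ then involve one unknown for each $m\in E\cap(l-b,l]$, with coefficients $1$ and $m$, and different orders involve different unknowns. This interval contains at least two elements of $E$ for $1\le l\le s+b-2$, and one for $l=0$ and $l=s+b-1$. This gives the stated rank.

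Each sign thus contributes at most

$$
(s+b-1)+(n+1)b-2(s+b-1)=nb-s+1
$$

dimensions to the image. Adding the kernel, the solutions of (8) have dimension at most

$$
C-(2sa+n+2)+2(nb-s+1)=C-n(2M+1).
$$

This proves (B).

To exclude distant solutions we need the following rigidity property of the circle.

**(C)** *Let $M\ge2$, and let $\omega,\tilde\omega$ be positive continuous functions on the circle. Suppose an invertible linear map $T$ of $V$ satisfies $T1=1$ and*

$$
\int\omega\,v^3=\int\tilde\omega\,(Tv)^3\quad\text{for all }v\in V. \tag{10}
$$

*Then $(Tv)(\theta)=v(\theta_0\pm\theta)$ for some $\theta_0$ and one choice of sign.*

We use Szegő quadrature [14]. For each such weight and each prescribed angle, there is a formula with positive coefficients and $3M+1$ distinct nodes, including that angle, which is exact for trigonometric polynomials of degree at most $3M$. For a set $S$ of angles, let $V_S$ consist of the elements of $V$ vanishing on $S$. Its codimension is $\min(|S|,d)$.

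Consider the bilinear form $Q_v(f,g)=\int\omega vfg$ on $V$. Fix a quadrature, and let $S$ be the set of nodes where $v\ne0$. If $|S|\le d$, the form has rank $|S|$ and null space $V_S$. If $|S|>d$, Sylvester's rank inequality gives rank at least $2d-|S|$. Two facts follow.

First, every set $S$ of $M+1$ nodes of a quadrature gives the null space $V_S$ of some $Q_v$. One takes a nonzero $v$ vanishing at the other $2M$ nodes, which can have no further zeros.

Second, every $Q_v$ of rank $M+1$ has null space $V_S$ for some set $S$ of $M+1$ angles. The form is not definite, so $v$ has a zero, and we choose a quadrature with a node there. Then $|S|\le3M$, so $|S|>d$ would give rank at least $M+2$.

By polarization, (10) says that $T$ carries the forms for $\omega$ to those for $\tilde\omega$. Given $\theta$, choose a set $\tilde S$ of $M+2$ nodes, including $\theta$, from a quadrature for $\tilde\omega$. The two facts show that

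$$
T^{-1}V_{\tilde S\setminus\{\sigma\}}=V_{S_\sigma}\qquad(\sigma\in\tilde S)
$$

for distinct sets $S_\sigma$ of $M+1$ angles. The intersection of these spaces has codimension $M+2<d$. The union of the $S_\sigma$ therefore has exactly $M+2$ elements, and each $S_\sigma$ omits a different one. Let $\phi(\theta)$ be the element omitted by $S_\theta$. Summing the spaces over $\sigma\ne\theta$ gives $T^{-1}V_{\{\theta\}}=V_{\{\phi(\theta)\}}$. Together with $T1=1$, this gives $(Tv)(\theta)=v(\phi(\theta))$ for all $v$ and $\theta$.

In particular, $e^{i\phi}$ is a trigonometric polynomial of modulus one, so it equals $e^{i(\theta_0+m\theta)}$ for some integer $m$. Its $M$th power is $T(e^{iM\theta})$ and has degree at most $M$, so $|m|\le1$. Invertibility excludes $m=0$, and (C) is proved.

We can now finish the proof of (II). Let $Z\subset V^n$ be the set where the rank of $\Phi$ is less than $nd-1$. By (B) and analyticity it is a null set. By Sard's theorem for smooth maps [15], the image of the points of rank less than $\rho$ has zero $\rho$-dimensional Hausdorff measure; we take $\rho=nd-1$. Outside $Z$, the map $\Phi$ is locally a submersion onto a manifold of this dimension. Hence, for almost every $\mathbf u$, the entire fiber $\Phi^{-1}(\Phi(\mathbf u))$ avoids $Z$.

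Fix such a $\mathbf u$. Its fiber is a curve, and it contains no constant signal, since there the rank is at most $n$. It therefore coincides locally with a rotation orbit, and consists of countably many orbits.

For $\tilde{\mathbf u}$ in this fiber, define a linear map on $V$ by

$$
\Lambda_{\tilde{\mathbf u}}v=\Bigl(\int e^{-\tilde u_1}\,v\,P(\tilde{\mathbf u})\Bigr)_{\deg P\le k-1}.
$$

This map is injective. Otherwise a nonzero element of its kernel, used as a variation of $\tilde u_2$ or of $\tilde u_3$, would give two independent null vectors of the Jacobian of $\Phi$.

Suppose that, for a set of $v$ that is not null, $(\mathbf u,v)$ has the same data as some inequivalent $(\tilde{\mathbf u},\tilde v)$. We may rotate the second signal, and there are only countably many orbits. So a single $\tilde{\mathbf u}$ serves for a set $Y$ of values of $v$ that is not null.

On $Y$ we have $\Lambda_{\mathbf u}v=\Lambda_{\tilde{\mathbf u}}\tilde v$. Since $Y$ spans $V$ and both maps are injective, their images coincide. Thus $\tilde v=Tv$, where $T=\Lambda_{\tilde{\mathbf u}}^{-1}\Lambda_{\mathbf u}$ is invertible and does not depend on $v$. The equality $\Phi(\mathbf u)=\Phi(\tilde{\mathbf u})$ gives $T1=1$ and $Tu_j=\tilde u_j$ for every $j$.

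Because $k\ge3$, equation (10) holds on $Y$ with $\omega=e^{-u_1}$ and $\tilde\omega=e^{-\tilde u_1}$. It is a polynomial identity in $v$, so it holds on all of $V$. By (C) the two signals are equivalent, a contradiction. The set of ambiguous signals is measurable, being the projection of a $\sigma$-compact set, and Fubini's theorem completes the proof of (II).

We next extract the photon number. Let $k_*$ be the least $k$ for which almost every signal is determined up to equivalence. Let $k_0$ be the least $k\ge3$ for which (4) fails. Part (I) gives $k_*\ge k_0$. Suppose $N\ge48$ and $k_0\le N/2-1$. At $k=k_0+1$, the left side of (5) is

$$
\binom{N+k_0}{k_0+1}=\frac{N}{k_0+1}\binom{N+k_0}{k_0}\ge4MN.
$$

It is also at least $12k_0^2N^2$. For $k_0=3$ this reads $(N+1)(N+2)(N+3)\ge2592N$, which holds for $N\ge48$. Within the stated range, each increase of $k_0$ at least doubles the binomial coefficient and multiplies $k_0^2$ by at most $16/9$. Averaging the two lower bounds gives (5), and so

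$$
k_0\le k_*\le k_0+1\qquad(N\ge48,\ \ k_0\le N/2-1). \tag{11}
$$

In two limits, (4) and (5) give the same threshold. For fixed $k\ge3$ and $M\to\infty$, the least sufficient number of pixels is

$$
N\sim(2\,k!\,M)^{1/(k-1)}. \tag{12}
$$

Three photons thus need about $\sqrt{12M}$ pixels.

For the other limit, fix $\mu$ and set the cutoff at the mean count, $k=\lfloor N\mu\rfloor$. Both binomial coefficients then have logarithm $N\eta(\mu)+O(\log N)$, where

$$
\eta(\mu)=(1+\mu)\log(1+\mu)-\mu\log\mu .
$$

For every $\varepsilon>0$ and large $M$, almost every signal is determined if $N\eta\ge(1+\varepsilon)\log M$, and almost none is if $N\eta\le(1-\varepsilon)\log M$. The threshold that takes the place of (3) is

$$
N\mu\sim\frac{\mu}{\eta(\mu)}\,\log M. \tag{13}
$$

The coefficient is about $0.41$ at $\mu=0.26$, and it tends to zero with $\mu$.

Below (13), the obstruction also affects approximate assembly from finite data. Let the $\Psi_{mj}$ be independent circular complex Gaussians of variance $\mu/(M+1)$, and put $\|W\|^2=N^{-1}\sum_j\int w_j^2$. Call an estimate successful if it lies within $\mu/25$ of a signal equivalent to the true one. From $D$ exposures with cutoff $k$, every estimator satisfies

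$$
\Pr(\text{success})\le\frac2{M^2}+O(M^2)\,(D+1)^{\binom{N+k}{k}}\,2^{-MN}. \tag{14}
$$

To prove this, note that the histogram of retained patterns is a sufficient statistic with at most $(D+1)^{\binom{N+k}{k}}$ values. We may thus assume that the estimator has at most this many outputs and, after orthogonal projection, that they lie in $V^N$. The mean of $\|W\|^2$ is $2\mu^2$, so $\|W\|\le M\mu$ except with probability at most $2/M^2$. Outside this event, only outputs of norm at most $(M+1)\mu$ can succeed. Differentiation in $\theta$ multiplies norms by at most $M$, so the equivalence class of such an output is covered by $O(M^2)$ balls of radius $\mu/25$.

It remains to bound the probability that $W$ lies in a fixed ball of radius $2\mu/25$. The $J=(M+1)N$ values of $W/\mu$ at $M+1$ equally spaced angles are independent unit exponentials, with joint density at most one. The mean square of an element of $V$ on this grid is at most twice its mean square on the circle, because at most two frequencies agree modulo $M+1$. The $J$ values are therefore confined to a Euclidean ball of radius $\sqrt{8J}/25$. Its volume is at most $(16\pi e/625)^{J/2}\le2^{-MN}$, which proves (14).

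When $k=\lfloor N\mu\rfloor$ and $N\eta\le(1-\varepsilon)\log M$, there are at most $e^{N\eta}\le M^{1-\varepsilon}$ patterns. For large $M$, success with probability $1/2$ then requires $\log_2(D+1)\ge M^\varepsilon$.

The numerical example of [2] has $M=16$ and $N=64$, and (3) asks there for a mean count above 16. In fact $k_*=3$, as it is whenever $N\ge d$. In that case the $w_j$ almost surely span $V$. A second signal with the same data has the same weighted inner products among $1,w_1,\dots,w_N$, so it is the image of the first under an invertible linear map fixing $1$. The three-photon data give (10), and (C) applies.

We have not decided between the two values in (11) in general, nor bounded the number of exposures needed above the threshold. Our results are compatible with (3) marking the point where assembly becomes easy. The limit on uniqueness has a different interpretation. In the Gaussian ensemble the counts are independent geometric variables, and $N\eta(\mu)$ is their total entropy. To leading order, (13) says that assembly becomes unique when the entropy of a tomograph exceeds the entropy $\log M$ of its position.

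---

[1] R. Neutze, R. Wouts, D. van der Spoel, E. Weckert and J. Hajdu, Nature **406**, 752 (2000).

[2] V. Elser, *Noise limits in the assembly of diffraction data*, arXiv:0709.3858.

[3] G. Huldt, A. Szőke and J. Hajdu, J. Struct. Biol. **144**, 219 (2003).

[4] N.-T. D. Loh and V. Elser, Phys. Rev. E **80**, 026705 (2009).

[5] Z. Kam, J. Theor. Biol. **82**, 15 (1980).

[6] B. von Ardenne, M. Mechelke and H. Grubmüller, Nat. Commun. **9**, 2375 (2018).

[7] V. Elser, *Strategies for processing diffraction data from randomly oriented particles*, arXiv:1007.3777.

[8] A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry and A. S. Wein, Appl. Comput. Harmon. Anal. **66**, 236 (2023).

[9] P. Lo and Y. Khoo, *Method of moments for estimation of noisy curves*, arXiv:2410.23220.

[10] M. Wageringel, *Truncated moment problems on positive-dimensional algebraic varieties*, arXiv:2203.01269.

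[11] J. Alexander and A. Hirschowitz, J. Algebraic Geom. **4**, 201 (1995).

[12] A. Taveira Blomenhofer and A. Casarotti, *Nondefectivity of invariant secant varieties*, arXiv:2312.12335.

[13] G. Kalai, Adv. Stud. Pure Math. **33**, 121 (2002); M. A. Forbes, S. Ghosh and N. Saxena, *Towards blackbox identity testing of log-variate circuits*, ICALP (2018).

[14] W. B. Jones, O. Njåstad and W. J. Thron, Bull. London Math. Soc. **21**, 113 (1989).

[15] H. Federer, *Geometric Measure Theory* (Springer, 1969), Theorem 3.4.3.
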